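# Randomized Automata in Finite Stochastic Games: A Minimax Theorem and the Value of Knowing Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study finite zero-sum stochastic games with observed moves and long-run average payoff, where the second player is a randomized finite automaton. The automaton has hidden states and arbitrary real probabilities, but no clock. Let $V$ be the payoff to which the second player can hold the first using stationary strategies. We prove the following.

- With the lim sup payoff, a first player who knows only a bound on the number of states can guarantee $V-\epsilon$. Thus the game against $k$-state automata has a value, and this value does not depend on $k$.
- With either the lim sup or the lim inf payoff, no automaton or lottery over automata guarantees more than stationary strategies do.
- With no bound on the size, the first player's best guarantee is a quantity $W$ that we characterize exactly. For rational games both $V$ and $W$ are algebraic and computable.
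- With the lim inf payoff, the guarantee against $k$-state automata tends to $W$ as $k$ grows.
- In absorbing games $W$ is the ordinary value. A symmetric game with two nonabsorbing positions has value $1/2$ and $W=1$.

## 1 Introduction

A king and a prince compete for one throne. Each year the one out of power may attempt a coup, and the one in power may call out the guard. An unopposed coup succeeds. Calling out the guard in a quiet year so angers the people that the throne also changes hands. If a coup meets the guard, the plotter is exiled forever. Each rival wants to reign for as large a fraction of the years as he can, and between perfect players the game is worth one half. Now give the prince a finite memory and a set of dice. He rolls in private, so the king can neither predict his moves nor tell what he remembers. How much can the king take?

Shapley [S] solved discounted stochastic games. Mertens and Neyman [MN] proved that the undiscounted games have a value $v$, extending the solution of the Big Match by Blackwell and Ferguson [BF]. Their strategies use unbounded memory, and in the Big Match no finite automaton can replace them [A].

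Following Fortnow and Whang [FW], Fortnow and Kimmel [FK] asked how to exploit an opponent who is an automaton. Against a deterministic automaton in the Big Match they obtain payoff $1$ when its size is known and $1-\epsilon$ when it is not. They ask for general results on bounded players in stochastic games. Their strategies work by predicting the automaton's moves, which is impossible when the automaton is randomized.

The closest general results concern memory that the opponent can follow. Flesch, Thuijsman and Vrieze [FTV1, FTV2] show that stationary strategies guarantee as much as several other classes, including strategies that use finitely many mixed moves. This covers automata with deterministic updates; see also [CI, BBL]. An automaton with hidden states, however, can present its opponent with infinitely many conditional mixed moves. Hiding memory can matter a great deal: with a clock, one hidden bit suffices in the Big Match [HIN1], while finite public memory is worthless [HIN2]. Grand-Clément and Vieille [GV] consider an unknown stationary opponent in absorbing games, and ask how simply one can secure the ordinary value.

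We determine what can be guaranteed against randomized automata in every finite stochastic game. Our main result is a minimax theorem for the lim sup payoff used in [FK]. Given only $k$, the first player has one strategy that earns $V-\epsilon$ against every $k$-state automaton. Here $V$ is what he could guarantee against a *one-state* automaton whose description he was handed.

Without a bound on $k$ the answer is a quantity $W$ with $v\le W\le V$, and either inequality can be strict. We characterize $V$ and $W$ by the absence of certain finite obstructions, which we call traps. Our strategies never try to learn the automaton, and they need only a fixed number of counters. In the game above, one strategy gives the king an expected share of $1-\epsilon$ of the years against every finite prince.

## 2 Preliminaries

A *finite stochastic game* has a finite set $S$ of *positions* and finite sets $I,J$ of moves for players P1 and P2. We reserve the word "state" for automata. At position $s$ the players simultaneously choose $i\in I$ and $j\in J$. P1 receives $a(s,i,j)\in[0,1]$, and the next position is drawn from $p(\cdot\mid s,i,j)$. Both players see all past positions and moves.

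Write $\Delta(I)$ for the distributions on $I$. We extend functions of $i,j$ bilinearly to mixed moves. For a function $h$ on positions, put
$$Ph(s,i,j)=\sum_{s'}p(s'\mid s,i,j)\,h(s'),$$
where $h$ is taken to be $0$ outside its domain.

A *strategy* maps histories to mixed moves. By Kuhn's theorem this includes mixtures of strategies and algorithms with private coins. If $a_t$ is the payoff in round $t$, the two *final payoffs* from initial position $s$ are
$$\pi^+(s,\sigma,\tau)=\mathbf E\limsup_{n}\frac{a_1+\dots+a_n}{n},\qquad \pi^-(s,\sigma,\tau)=\mathbf E\liminf_{n}\frac{a_1+\dots+a_n}{n}.$$

An *automaton* for P2 has a finite set $M$ of states, an initial distribution, and two rules. The first draws P2's move from a distribution depending on the current pair $(s,m)\in S\times M$. The second draws the next state from a distribution depending on $(s,m,i,j,s')$. P1 does not see the state.

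Let $\mathcal A_k$ be the set of automata with at most $k$ states, and let $\mathcal A=\bigcup_k\mathcal A_k$. Thus $\mathcal A_1$ consists of the *stationary* strategies. An automaton is *$\rho$-bounded* if every nonzero probability in its two rules is at least $\rho$. It is *transparent* if its initial state and its updates are deterministic. Define
$$V(s)=\inf_{\tau\in\mathcal A_1}\sup_\sigma\pi^+(s,\sigma,\tau),\qquad W(s)=\sup_\sigma\inf_{\tau\in\mathcal A}\pi^+(s,\sigma,\tau).$$

We use the following results.

**Theorem 2.1** ([S], [MN]) *For $0<\lambda<1$, the game with payoff $\sum_t\lambda(1-\lambda)^{t-1}a_t$ has a value $v_\lambda$. There are stationary strategies $x^\lambda,y^\lambda$ such that for all $s,x,y$,*
$$\big(\lambda a+(1-\lambda)Pv_\lambda\big)(s,x,y^\lambda_s)\ \le\ v_\lambda(s)\ \le\ \big(\lambda a+(1-\lambda)Pv_\lambda\big)(s,x^\lambda_s,y).\tag{1}$$
*The limit $v=\lim_{\lambda\to0}v_\lambda$ exists and is the value of the game for both $\pi^+$ and $\pi^-$.* □

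This applies in particular to one-player games, so $V$ is unchanged if we define it with $\pi^-$.

**Theorem 2.2** (Lévy; see [W]) *Let $(\mathcal F_n)$ be a filtration and let $E_n\in\mathcal F_{n+1}$. Almost surely, infinitely many $E_n$ occur if and only if $\sum_n\Pr[E_n\mid\mathcal F_n]=\infty$.* □

We now define the obstructions. A *target* is a vector $u\in[0,1]^S$, which we think of as the payoff P1 hopes for from each position. Its *gain* function is
$$g(s,i,j)=Pu(s,i,j)-u(s).$$
A mixed move $x$ is *safe* at $s$ if $g(s,x,j)\ge0$ for every $j$.

A *plateau* is a nonempty set $C\subseteq S$ on which $u$ is constant. It need not be maximal. When $C$ is understood, $c$ denotes this constant and $e(s,i,j)=p(S\setminus C\mid s,i,j)$ is the probability of leaving. Note that $|g|\le e$ at positions in $C$.

A mixed move $y\in\Delta(J)$ *guards* $C$ at $s\in C$ if for every $i$, either $e(s,i,y)=0$ or $g(s,i,y)<0$. In words, every attempt to leave is strictly losing. Against a guard we have $g(s,i,y)\le0$ for all $i$, so every safe $x$ has $e(s,x,y)=0$.

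Consider a plateau $C$, a guard $y_s$ at each $s\in C$, a function $h:C\to\mathbb R$, and the inequality
$$(a+Ph)(s,x,y_s)<c+h(s).\tag{2}$$
We call $(C,y,h)$

1. a *trap* if (2) holds for all $s\in C$ and all $x$ that are safe at $s$;
2. a *strong trap* if (2) holds for all $s\in C$ and all $x$ with $e(s,x,y_s)=0$.

Every strong trap is a trap. In either case, all sufficiently small $\kappa>0$ satisfy
$$g(s,i,y_s)\le-\kappa\, e(s,i,y_s)\qquad\text{for all } s\in C,\ i\in I.\tag{3}$$

A target is *sound* if every position has a safe move and there is no trap. It is *weakly sound* if every position has a safe move and there is no strong trap. We order targets coordinatewise.

**Remark:** Inequality (2) bounds average payoffs. Suppose P2 plays a stationary $y$, and let $x_t$ denote P1's mixed move in round $t$, or alternatively his realized move. The quantities $a_t+h(s_{t+1})-(a+Ph)(s_t,x_t,y_{s_t})$ are bounded martingale differences, so their averages tend to $0$. Hence almost surely, if (2) holds with slack $\kappa$ at $(s_t,x_t)$ for all large $t$, the lim sup average payoff is at most $c-\kappa$.

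## 3 Results

We begin with the case where P1 knows a bound on the number of states. We then remove that knowledge, and finally compare the answers in some small games.

**Theorem 3.1** *Fix a finite stochastic game, $k\ge1$ and $\epsilon>0$.*

1. *P1 has a strategy $\sigma$ with $\pi^+(s,\sigma,\tau)\ge V(s)-\epsilon$ for all $s$ and all $\tau\in\mathcal A_k$.*
2. *For each $\rho>0$, P1 has a strategy $\sigma$ with $\pi^-(s,\sigma,\tau)\ge V(s)-\epsilon$ for all $s$ and all $\rho$-bounded $\tau\in\mathcal A_k$.*
3. *$V$ is the greatest weakly sound target.*

**Proof:** We first show that $V$ is weakly sound. We then prove parts 1 and 2 with an arbitrary weakly sound target $u$ in place of $V$. Part 1 for $u$ implies $u\le V$, which gives part 3.

**Lemma 3.2** *$V$ is weakly sound.*

**Proof:** A transparent automaton $\tau$ cannot hold P1 below $V$. This is a case of the result of [FTV2], and we include a short proof. Against $\tau$, P1 faces a one-player game on $S\times M$. Let $f_\lambda(s,m)$ be its discounted value. Choose states $m(s)$ and a sequence $\lambda\to0$ along which $m(s)$ minimizes $f_\lambda(s,\cdot)$ for every $s$. Let $y_s$ be the automaton's mixed move at $(s,m(s))$. Then $f(s)=f_\lambda(s,m(s))$ satisfies
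$$f(s)\ge(\lambda a+(1-\lambda)Pf)(s,i,y_s)\qquad\text{for all } s,i.$$
Iterating, P1's discounted value against $y$ is at most $f$, and hence at most his discounted value against $\tau$. Now let $\lambda\to0$ and apply Theorem 2.1 to both one-player games.

Fix a small $\eta>0$. Say that P2 *finishes* at $s'$ when he switches forever to a stationary strategy that holds P1 to $V(s')+\eta$.

Suppose $s$ has no safe move. By the minimax theorem some $y$ has $g(s,i,y)<0$ for all $i$. Playing $y$ once and then finishing is a transparent automaton. For small $\eta$ it holds P1 below $V(s)$, a contradiction.

Suppose $(C,y,h)$ is a strong trap. Choose $\kappa$ so that (3) holds and (2) has slack $\kappa$ whenever $e(s,x,y_s)=0$. Starting in $C$, let P2 play $y$ until the game leaves $C$, and then finish. Summing (3) over the rounds shows that, conditional on leaving, the expected value of $V$ at the exit position is at most $c-\kappa$. If the game never leaves, then by Theorem 2.2 P1 almost surely makes only finitely many moves $i$ with $e(s,i,y_s)>0$. By the Remark his lim sup average is then at most $c-\kappa$. So a transparent automaton holds P1 to $c-\kappa+\eta$, a contradiction for $\eta<\kappa$. □ Lemma 3.2

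Now fix a weakly sound target $u$. For a plateau $C$ and $s\in C$, let $J_C(s)$ be the set of moves that have positive probability in some guard of $C$ at $s$. We say that P2 *strays* when he plays any other move. Put
$$I_C(s)=\{i: e(s,i,j)=0\text{ for all }j\in J_C(s)\},$$
$$Y_C(s)=\{y\in\Delta(J_C(s)): g(s,i,y)\le0\text{ for all }i\}.$$
Call $C$ *guarded* if $J_C(s)\ne\emptyset$ for every $s\in C$.

The next lemma gives P1 a cheap way to explore. It is related to the escape moves used in recursive and reachability games [E, AHK].

**Lemma 3.3** *For every plateau $C$, $s\in C$ and $\eta>0$, there is a mixed move $z=z(C,s,\eta)$ such that*

1. *$g(s,z,j)\ge-\eta\,e(s,z,j)$ for all $j$;*
2. *$e(s,z,j)>0$ for all $j\notin J_C(s)$;*
3. *$z(i)>0$ for all $i\in I_C(s)$.*

**Proof:** Let $G$ be the matrix with entries $g(s,i,j)+\eta e(s,i,j)$. Any mixed move $y$ with $Gy\le0$ is a guard. So for $j\notin J_C(s)$, the inequalities $y\ge0$ and $Gy\le0$ imply $y_j=0$. By Farkas' lemma there is a row vector $z^j\ge0$ with $z^jG\ge0$ and $(z^jG)_j\ge1$.

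Add all these vectors to a safe move. Then add weight $1/(2|I|)$ to each row in $I_C(s)$. These rows of $G$ vanish on $J_C(s)$ and are at least $-1$ elsewhere. The resulting vector $z$ therefore has $zG\ge0$, with strict inequality outside $J_C(s)$. Normalize it. Property 2 follows from $|g|\le e$. □ Lemma 3.3

The absence of traps gives P1 a place to collect his payoff. Restricted games of the kind used below appear in [FTV1], and the passage to the limit is in the spirit of the easy initial states of [TV].

**Lemma 3.4** *Let $C$ be guarded. There are a nonempty set $D=D_C\subseteq C$, mixed moves $x_s\in\Delta(I_C(s))$ for $s\in D$, and a function $h:D\to\mathbb R$ such that for all $s\in D$,*
$$p(D\mid s,x_s,j)=1\ \text{ for } j\in J_C(s),\qquad (a+Ph)(s,x_s,y)\ge c+h(s)\ \text{ for } y\in Y_C(s).\tag{4}$$
*If $u$ is sound, every $x_s$ can be taken safe.*

**Proof:** The guards at $s$ form a convex subset of $Y_C(s)$, so some guard $y^*_s$ has support $J_C(s)$. Then $e(s,x,y_s^*)=0$ exactly when $x\in\Delta(I_C(s))$. In particular, safe moves lie in $\Delta(I_C(s))$. Also $g(s,i,y^*_s)<0$ for $i\notin I_C(s)$. Hence mixing any $y\in Y_C(s)$ with a positive amount of $y_s^*$ gives a guard with support $J_C(s)$.

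Restrict P2 to $Y_C(s)$. Restrict P1 to the safe moves if $u$ is sound, and to $\Delta(I_C(s))$ otherwise. These sets are nonempty polytopes. Taking their vertices as moves gives a finite stochastic game on $C$. Let $v_\lambda,x^\lambda,y^\lambda$ refer to this game, and put $c_\lambda=\max_s v_\lambda(s)$.

Suppose $c_\lambda<c$, and let $h=(1-\lambda)v_\lambda/\lambda$. By (1), every allowed $x$ satisfies
$$(a+Ph)(s,x,y_s^\lambda)\le c_\lambda+h(s).$$
Mixing a little $y^*$ into $y^\lambda$ then gives a trap in the sound case and a strong trap in the other. Hence $c_\lambda\ge c$ for all $\lambda$.

Put $h_\lambda=(v_\lambda-c_\lambda)/\lambda$, whose maximum is $0$. By (1),
$$(a+(1-\lambda)Ph_\lambda)(s,x^\lambda_s,y)\ge c+h_\lambda(s)\qquad\text{for } y\in Y_C(s).$$
Take a sequence $\lambda\to0$ along which $x^\lambda\to x$ and $h_\lambda\to h\in[-\infty,0]^C$. Let $D$ be the set where $h$ is finite, which is nonempty. If $s\in D$ and $(x_s,y^*_s)$ left $D$ with positive probability, the left side for $y=y_s^*$ would tend to $-\infty$ while the right side stayed bounded. This proves the first half of (4). For the second half, drop the nonpositive terms of $Ph_\lambda$ outside $D$ and take the limit. □ Lemma 3.4

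We may assume $\epsilon,\rho\le1$. Fix a rational $\delta$ with $0<\delta\le\epsilon/(14\cdot2^{|S|})$, and let $N_t=\lceil t^3/\delta\rceil$.

A *run* for a guarded plateau $C$, with parameter $t$, starts at a position in $D$. P1 chooses uniformly among the following $1+|D||I|$ plans.

- *Harvest.* Play $x$ in every round. The *score* is the sum of $a(s,i,j)-c+\delta$ over the rounds of the run. A *short* harvest ends after $N_t$ rounds. An *open* harvest has no time limit. The algorithm will specify which kind is used.
- *Strike at $(s^*,i^*)\in D\times I$.* Privately choose $T$ uniformly from $\{1,\dots,N_t\}$. Play $x$ for $T$ rounds, except that in round $T$ substitute $i^*$ if the position is $s^*$. The *score* is the sum of $g(s^*,i^*,j)$ over the rounds played at $s^*$, where $j$ is P2's actual move.

Any run is *aborted* after a round in which P2 strays or the score falls below $-t$. A harvest that is never aborted is *complete*. A run *succeeds* if it is a complete harvest or ends at a position where $u\neq c$. Keeping score of a move that has not yet been played is an idea from [BF]; see also [D].

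Given an automaton, call $R\subseteq C\times M$ *quiet* if at every $(s,m)\in R$ the automaton strays with probability $0$, and every move in $I_C(s)$ leads with probability $1$ to a pair in $R$.

**Lemma 3.5** *Fix an automaton and a guarded plateau $C$.*

1. *In a strike from any pair in $D\times M$, the expected change of $u$ in the substituted round is at least $-2\delta/t^2$. The change counts as $0$ if there is no such round.*
2. *If $R$ is quiet, there is $p_0>0$ such that for all large $t$, a run from any pair in $R\cap(D\times M)$ succeeds with probability at least $p_0$.*

**Proof:** Consider the process in which P1 plays $x$ and never substitutes, until the strike is aborted or $N_t$ rounds have passed. Let $Z_t$ be its final score, so $Z_t\ge-t-1$. The time $T$ is independent of this process, and the real strike agrees with it up to and including P2's move in round $T$. The expected change in part 1 is therefore
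$$\mathbf EZ_t/N_t\ \ge\ -(t+1)/N_t\ \ge\ -2\delta/t^2.$$

For part 2, fix the starting pair. If P1 plays $x$ forever, the pairs form a finite Markov chain on $R\cap(D\times M)$, and P2 never strays. Let $Q$ be a recurrent class that is entered with positive probability, and let $E$ be the event of entering it. Let $\nu$ be its stationary distribution. For positions $s$ occurring in $Q$, let $y_s$ be P2's average move under $\nu$ given $s$.

On $E$, the score per round of each plan converges almost surely. For the strike at $(s^*,i^*)$ with $s^*$ occurring in $Q$, the limit is $\nu(s^*)g(s^*,i^*,y_{s^*})$. If none of these limits is positive, then every $y_s$ lies in $Y_C(s)$. Averaging (4) under $\nu$ then cancels $h$ and shows that the limit for the harvest is at least $\delta$. So some plan has a limit $d>0$. On $E$ its score is almost surely bounded below.

If this plan is the harvest, the probability that $E$ occurs and the harvest is complete tends to $\Pr[E]$ as $t\to\infty$. If it is a strike, then $Z_t/N_t\to d$ on $E$, and $Z_t/N_t\ge-2\delta/t^2$ everywhere. By Fatou's lemma, $\liminf_t\mathbf EZ_t/N_t\ge d\Pr[E]$. Since $u$ changes by at most $1$, the strike changes $u$ with probability at least $\mathbf EZ_t/N_t$. There are finitely many plans and starting pairs, so part 2 follows. □ Lemma 3.5

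The move $x_s$ need not be safe, so P1 must test the automaton before he risks a run. As in [FK], he becomes more cautious after each surprise. A test cannot be relied on to detect transitions of very small probability. However, an automaton of known size has a bounded number of transitions, so it can be troublesome on only a bounded number of time scales. Put
$$L=k|S|,\qquad K=L(L+1),\qquad \theta_t=\frac{\delta}{t^2(L+1)(L+N_t)}.$$
The strategy for part 1 is given in Figure 1.

> **ALGORITHM $\sigma$:**
>
> **10:** LET $b_C:=1$, $n_C:=1$, $\theta_C:=\theta_1$ for every plateau $C$.
>
> **20:** LET $t$ be the number of the coming round and $s$ the position. CHOOSE a plateau $C\ni s$ uniformly. IF $C$ is guarded and $s\in D_C$, THEN with probability $1/2$ GOTO 40.
>
> **30:** (Explore.) PLAY $z(C,s,\delta/b_C^2)$ once. IF the game leaves $C$, LET $b_C:=b_C+1$. GOTO 20.
>
> **40:** (Test.) LET $q:=\delta\,\theta_C^L/n_C^2$. REPEAT $L$ times:
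> - Flip a private coin that shows heads with probability $q$. PLAY $x$ on heads and a fixed safe move on tails.
> - IF P2 strayed, LET $n_C:=n_C+1$ and GOTO 20.
> - IF the coin showed tails, GOTO 20.
>
> **50:** LET $\theta_C:=\theta_t$. With probability $1-\delta/K$ GOTO 20.
>
> **60:** PLAY a run for $C$ with parameter $t$, using short harvests. GOTO 20.

Figure 1: The strategy against automata with at most $k$ states.

A test *passes* if it gets through all $L$ repetitions without returning to line 20.

For part 2 we delete line 50, use open harvests, and fix $\theta_C=\beta\rho^2/2$ forever. Here $\beta$ is the least positive product $x_s(i)\,p(s'\mid s,i,j)$ for the plateau $C$.

An *episode* is the play from one visit to line 20 until the next, if there is one. Fix an automaton of the kind allowed in the part being proved. Let $\mathcal F_n$ record everything up to the start of episode $n$, including the automaton's current state. Borrowing a word from [FK], we say that P1 is *tricked* when he plays $x$ in a test or run and P2 strays in the same round. A trick ends the episode.

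**Lemma 3.6** *For each guarded plateau $C$, the expected number of tricks in its tests and runs is at most $7\delta$.*

**Proof:** Charge $\delta/n_C^2$ to each test in which P2 strays. These charges total at most $2\delta$. P1's coin is independent of P2's simultaneous move, so the probability of a trick in a test is $q$ times the probability of a stray in it. As $q\le\delta/n_C^2$, tests contribute at most $2\delta$ tricks in expectation.

Now consider the Markov chain on $D\times M$ obtained by playing $x$, with one extra absorbing point that is entered when P2 strays. Apart from that point, it has at most $L$ points and at most $K$ transition probabilities. We sort the tests of $C$ into three cases, according to the situation when the test begins in round $t$.

*Case 1. Some path from the current pair to a stray uses only transitions of probability greater than $\theta_C$.* A shortest such path has at most $L$ transitions. So the test sees a stray with probability at least $q^{L-1}\theta_C^L$. It passes with probability at most
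$$q^L=(\delta/n_C^2)\,q^{L-1}\theta_C^L,$$
which is at most its expected charge. The expected number of runs following such tests is therefore at most $2\delta$.

In part 2 every positive transition probability exceeds $\theta_C$. Outside Case 1 no stray is then reachable, and we are done. The remaining cases concern part 1.

*Case 2. Some transition probability of the chain lies in $(\theta_t,\theta_C]$.* The sequence $\theta_t$ decreases, so by line 50 the intervals belonging to different passed tests of $C$ are disjoint. Hence at most $K$ passed tests fall in this case during the whole game. Each is followed by a run with probability $\delta/K$. The expected number of such runs is at most $\delta$.

*Case 3. Neither of the above.* Then every path to a stray uses a transition of probability at most $\theta_t$. If P1 is tricked in the run, he has played $x$ throughout the episode, so the episode has followed the chain. The chain uses such a transition within $L+N_t$ steps with probability at most $(L+N_t)(L+1)\theta_t=\delta/t^2$. Different episodes have different $t$, so these probabilities total at most $2\delta$. □ Lemma 3.6

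**Lemma 3.7** *Almost surely $u(s_t)$ is eventually constant. Its limit $U$ satisfies $\mathbf EU-\delta\ge u(s_1)-\epsilon$.*

**Proof:** Within an episode, $u$ can change only in the last round. Let $U_n$ be its value at the start of episode $n$. If some episode never ends, keep $U_n$ constant from then on. Define the cost $\ell_n$ of an episode starting in round $t$ as the sum of three terms:

- $2\delta/t^2$;
- $1$, if P1 is tricked;
- $\delta/b_C^2$, if the episode explores $C$ and leaves it, where $b_C$ is taken before it is increased.

Safe moves do not decrease $u$ in expectation. Playing $x$ leaves $u$ unchanged unless P1 is tricked. Exploration is covered by Lemma 3.3(1), and substitution by Lemma 3.5(1). Thus $U_n+\sum_{l<n}\ell_l$ is a submartingale. By Lemma 3.6,
$$\mathbf E\sum_n\ell_n\le4\delta+2^{|S|}(7\delta+2\delta)\le\epsilon-\delta.$$
The submartingale is bounded in $L^1$, so it converges, and so does $U_n$. Since $u$ takes finitely many values, $U_n$ is eventually constant. The bound on $\mathbf EU$ follows by bounded convergence. □ Lemma 3.7

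**Lemma 3.8** *Almost surely, if there are infinitely many episodes, then there are infinitely many complete harvests.*

**Proof:** Let $R$ be the set of pairs at which infinitely many episodes begin, and let $C$ be its set of positions. There are finitely many possibilities for $R$, so we may argue on the event that it is a given set. By Lemma 3.7, $C$ is a plateau.

All late episodes begin in $R$. Hence $b_C$ is eventually constant. From then on, each episode explores $C$ with probability at least $2^{-|S|-1}$, using a mixed move that depends only on the position.

Suppose the automaton could stray at some pair of $R$. By Lemma 3.3(2) and Theorem 2.2, infinitely many episodes would begin outside $C$. So it cannot, and in particular $C$ is guarded. In the same way, by Lemma 3.3(3), any pair reachable from $(s,m)\in R$ by one move of $I_C(s)$ begins infinitely many episodes. Thus $R$ is quiet. Since $D\subseteq C$, infinitely many episodes begin in $R\cap(D\times M)$.

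Late tests of $C$ see no stray, so $n_C$ is eventually constant. Suppose only finitely many tests of $C$ passed. Then the value $q$ used for $C$ would eventually be a positive constant. Every late episode beginning in $D$ would contain a passed test of $C$ with probability at least $2^{-|S|-1}q^L$, contradicting Theorem 2.2.

So infinitely many tests of $C$ pass. Each late one ends in $R\cap(D\times M)$. By Lemma 3.5(2), it is followed by a successful run with conditional probability at least $p_0\delta/K$. By Theorem 2.2 infinitely many runs succeed, and by Lemma 3.7 only finitely many of them change $u$. □ Lemma 3.8

In part 1 every episode is finite. So almost surely there are complete harvests with arbitrarily large $t$ and with $c=U$. At the end of such a harvest, the average payoff since the start of the game is at least
$$\frac{N_t(U-\delta)-t}{t-1+L+N_t},$$
which tends to $U-\delta$. By Lemma 3.7, $\pi^+\ge u(s_1)-\epsilon$.

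In part 2 a complete harvest never ends. By Lemma 3.8 there are almost surely only finitely many episodes. The last one must end in a complete open harvest, since nothing else lasts forever. Its score is bounded below, so the lim inf average is at least $U-\delta$. Hence $\pi^-\ge u(s_1)-\epsilon$. □ Theorem 3.1

**Corollary 3.9** *For every finite stochastic game, position $s$ and $k\ge1$,*
$$\sup_\sigma\inf_{\tau\in\mathcal A_k}\pi^+(s,\sigma,\tau)=\inf_{\tau\in\mathcal A_k}\sup_\sigma\pi^+(s,\sigma,\tau)=V(s).$$
*Moreover, if P2 privately draws his automaton from any probability distribution $\mu$ on $\mathcal A$, then $\sup_\sigma\pi^-(s,\sigma,\mu)\ge V(s)$.*

**Proof:** The first statement follows from Theorem 3.1(1) and $\mathcal A_1\subseteq\mathcal A_k$. For the second, choose $k$ and $\rho$ so that the $\rho$-bounded members of $\mathcal A_k$ have probability at least $1-\epsilon$. Theorem 3.1(2) then gives P1 at least $V(s)-2\epsilon$. □

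If P1 has no bound on the size, the automaton can wait for exactly the round in which he first takes a substantial risk. This limits him to nearly safe moves, and ordinary traps take the place of strong ones.

**Theorem 3.10** *In every finite stochastic game, $W$ is the greatest sound target. For every $\epsilon>0$, P1 has a strategy $\sigma$ with $\pi^-(s,\sigma,\tau)\ge W(s)-\epsilon$ for all $s$ and all $\tau\in\mathcal A$. In particular, $W$ is unchanged if we define it with $\pi^-$.*

**Proof:** Let $u$ be sound, and take the moves $x_s$ of Lemma 3.4 to be safe. In Figure 1 delete lines 40 and 50, let line 20 jump to line 60 instead, and use open harvests. This strategy does not depend on $k$.

Lemma 3.7 now holds against every automaton, with no cost for tricks. Indeed $x$ is safe, so the rounds in which it is played do not decrease $u$ in expectation. For an open harvest this uses optional stopping of a bounded submartingale.

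The proof of Lemma 3.8 still gives a quiet set $R$, with infinitely many episodes beginning in $R\cap(D\times M)$. Each late one is a successful run with conditional probability at least $2^{-|S|-1}p_0$. So that lemma holds as well. As in Theorem 3.1(2), we get $\pi^-\ge u(s_1)-\epsilon$ against every automaton. In particular $u\le W$.

It remains to show that $W$ is sound. Fix $\sigma$ and $\eta>0$. Now let P2 *finish* after a history ending at $s'$ by switching to an automaton that holds the continuation of $\sigma$ to $W(s')+\eta$. One finite automaton can do this after every history of length at most a given $n$.

If $s$ had no safe move, some $y$ and $\kappa>0$ would have $g(s,i,y)\le-\kappa$ for all $i$. Playing $y$ once and finishing would hold $\sigma$ to $W(s)-\kappa+\eta$. Since $\sigma$ and $\eta$ are arbitrary, this is impossible.

Suppose $(C,y,h)$ is a trap. By compactness there is $\kappa\in(0,1)$ such that (3) holds, and (2) holds with slack $\kappa$ for every $x$ with $\min_jg(s,x,j)>-\kappa$. Start in $C$ and let P2 play $y$. Let $t^*$ be the first round in which either the position is outside $C$, or the mixed move $x$ of $\sigma$ has $\min_jg(s,x,j)\le-\kappa$.

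P2's automaton remembers the first $n$ rounds and behaves as follows.

- If $t^*\le n$ and the game has left $C$, it finishes.
- If $t^*\le n$ and the game is in $C$, it plays a minimizing $j$ in round $t^*$ and then finishes.
- If $t^*>n$, it plays $y$ forever, with some fixed move outside $C$.

Conditional on either of the first two cases, P1 gets at most $c-\kappa+\eta$; in the first case this follows by summing (3) over the rounds. If $t^*=\infty$, he gets at most $c-\kappa$ by the Remark. Hence
$$\pi^+\le c-\kappa+\eta+2\Pr[n<t^*<\infty].$$
The last term tends to $0$ as $n$ grows. Since $\kappa$ does not depend on $\sigma$ or $\eta$, we get $W\le c-\kappa$ on $C$. But $W=c$ there. □ Theorem 3.10

The strategy of Theorem 3.1(1) collects its payoff in rare long bursts. The next theorem shows that the lim sup cannot be dropped from that result. With the lim inf payoff, knowing a large bound on the size is worth almost nothing.

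**Theorem 3.11** *In every finite stochastic game, $W_k(s)=\sup_\sigma\inf_{\tau\in\mathcal A_k}\pi^-(s,\sigma,\tau)$ decreases to $W(s)$ as $k\to\infty$.*

**Proof:** The sequence is nonincreasing. Its limit $u$ is at least $W$ by Theorem 3.10. By the same theorem it is enough to show that $u$ is sound.

Fix $\eta>0$, a number $k$ with $W_k\le u+\eta$, and a strategy $\sigma$. P2 will now *finish* at $s'$ by switching to an automaton in $\mathcal A_k$ that depends only on $s'$. Conditional on the switch occurring at $s'$, P1's continuation is a mixture of strategies, and hence a strategy. So this automaton can be chosen to hold him to $u(s')+2\eta$. Finishing uses $k|S|$ states in all.

If $s$ had no safe move, the one-round argument above would give $W_{k|S|+1}(s)<u(s)$ for small $\eta$. This is impossible.

Suppose $(C,y,h)$ is a trap. A *flow* is a distribution $\mu$ on the pairs $(s,i)$ with $s\in C$ and $e(s,i,y_s)=0$ such that
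$$\sum_{s,i}\mu(s,i)\,p(s'\mid s,i,y_s)=\sum_i\mu(s',i)\qquad\text{for all }s'\in C.\tag{5}$$
Put
$$\alpha(\mu)=\sum_{s,i}\mu(s,i)\,a(s,i,y_s)-c,\qquad \gamma(\mu)=\sum_s\min_j\sum_i\mu(s,i)\,g(s,i,j).$$
Each minimum is at most $0$, since averaging over $j$ with weights $y_s$ gives $0$. If $\gamma(\mu)=0$, then every conditional move $\mu(\cdot\mid s)$ is safe, and averaging (2) gives $\alpha(\mu)<0$. By compactness there is $\kappa>0$, depending only on the trap, such that (3) holds and $\min(\alpha,\gamma)\le-\kappa$ on all flows.

Let $\sigma$ play against $y$ from a position in $C$. Let $\zeta$ be the probability that the game never leaves $C$, and put
$$\mu_\lambda(s,i)=\sum_t\lambda(1-\lambda)^{t-1}\Pr[s_1,\dots,s_t\in C,\ s_t=s,\ i_t=i].$$
As $\lambda\to0$, the mass of $\mu_\lambda$ tends to $\zeta$. Also $\sum\mu_\lambda(s,i)e(s,i,y_s)\le\lambda$, and $\mu_\lambda$ satisfies (5) up to $O(\lambda)$. So if $\zeta>0$, then $\mu_\lambda\to\zeta\mu$ for some flow $\mu$ along a sequence $\lambda\to0$.

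*Case 1. $\zeta=0$ or $\alpha(\mu)\le-\kappa$.* P2 plays $y$ and finishes on leaving $C$. By (3), the plays that leave contribute at most $(1-\zeta)(c-\kappa)+2\eta$ to $\pi^-$. The lim inf of the averages of a bounded sequence is at most the lim inf of its discounted means. So by Fatou's lemma the other plays contribute at most
$$\lim_\lambda\sum_{s,i}\mu_\lambda(s,i)\,a(s,i,y_s)\le\zeta(c-\kappa).$$

*Case 2. $\zeta>0$ and $\gamma(\mu)\le-\kappa$.* Let $j(s)$ attain the minima in $\gamma(\mu)$. P2 again plays $y$ and finishes on leaving $C$. But in each round, with probability $\lambda$, he instead plays $j(s)$ and then finishes. This special round contributes
$$\sum_{s,i}\mu_\lambda(s,i)\,g(s,i,j(s))\ \longrightarrow\ \zeta\gamma(\mu)\le-\zeta\kappa$$
to the expected change in $u$. By (3), the other rounds contribute at most $-\kappa$ times the probability of leaving $C$ in one of them. That probability tends to $1-\zeta$. So $\pi^-\le c-\kappa+2\eta+o(1)$.

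Both automata have at most $k|S|+2$ states. Hence $W_{k|S|+2}\le c-\kappa+2\eta$ on $C$. For $\eta<\kappa/2$ this contradicts $W_{k|S|+2}\ge u$. □ Theorem 3.11

**Corollary 3.12** *If the payoffs and transition probabilities of the game are rational, then $V$ and $W$ are algebraic and can be computed exactly. For a fixed such game and fixed $\epsilon,k,\rho$, the guarantees of Theorems 3.1 and 3.10 are achieved by machines with fair coins that keep $O(\log t)$ bits after round $t$ and spend time polynomial in $\log t$ on that round.*

**Proof:** Soundness and weak soundness are first-order properties of $u$ over the reals. So is being the greatest target with either property. The first statement follows from Tarski's quantifier elimination [T].

The moves $x_s$ and the safe moves are finite in number, and they can be taken in one real number field containing the coordinates of $u$. Up to scaling, $z(C,s,\eta)$ is a solution of a linear system of constant size over this field. The machine stores the round number, its place in the algorithm, $b_C$, $n_C$, the index of $\theta_C$, the parameters of the run, and the number of times each $(s,i,j)$ has occurred in the run. These are a fixed number of integers, each polynomially bounded in $t$, and they determine the score.

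Finally, approximate the random choices of round $t$ with fair coins, to within $\delta/t^2$ in total variation. This changes the payoff by at most $2\delta$, which we absorb by starting with $\epsilon/2$. □

We end by comparing $v$, $W$ and $V$. A game is *absorbing* if all positions but one are never left and have a constant payoff. The game of the introduction has two nonabsorbing positions; games of this form go back to Bewley and Kohlberg [BK]. P1 is the king and chooses the row. The entries give the next position, and a starred entry is absorbing with the payoff shown.

**The Throne Game:**

| *King* (payoff 1) | rest | act |
|---|---|---|
| **rest** | *King* | *Prince* |
| **act** | *Prince* | $1\star$ |

| *Prince* (payoff 0) | rest | act |
|---|---|---|
| **rest** | *Prince* | *King* |
| **act** | *King* | $0\star$ |

**Theorem 3.13**

1. *In every absorbing game, $W=v$.*
2. *In the Big Match with the players exchanged, $v=W=1/2$ and $V=1$ at the nonabsorbing position.*
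3. *In the Throne Game, $v=1/2$ and $W=V=1$ at both nonabsorbing positions.*

**Proof:** For part 1, let $s$ be the nonabsorbing position and suppose $c=W(s)>v(s)$. Take the target $W$ and the plateau $\{s\}$. The left half of (1) says that at $(s,x,y_s^\lambda)$, for every $x$,
$$\lambda\big(a-v_\lambda(s)\big)+(1-\lambda)\big(g+(c-v_\lambda(s))\,e\big)\le0.$$
A limit point $y$ of $y_s^\lambda$ therefore satisfies $g+(c-v(s))e\le0$, so it is a guard. For safe $x$ and small $\lambda$ the second term is nonnegative, so $a(s,x,y)\le v(s)<c$. With $h=0$ this is a trap, contradicting Theorem 3.10.

In part 2, P2 chooses in each round whether to continue or to stop the game. If he continues, P1 gets $0$ for heads and $1$ for tails. If he stops, P1 gets $1$ forever for heads and $0$ forever for tails. The value is $1/2$ by [BF], so $W=1/2$ by part 1. Against a stationary P2 who stops with positive probability, always playing heads earns $1$. Against one who never stops, always playing tails earns $1$. Thus $V=1$.

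For part 3, symmetry gives $v(\mathit{King})+v(\mathit{Prince})=1$. Letting $\lambda\to0$ in (1) shows that $v(\mathit{King})$ is the value of the matrix $Pv(\mathit{King},\cdot,\cdot)$. If $v(\mathit{King})<v(\mathit{Prince})$, P1 would exceed this value by acting. If $v(\mathit{King})>v(\mathit{Prince})$, P2 would get below it by acting with small positive probability. So both values are $1/2$.

Now let $u=0$ at $0\star$ and $u=1$ elsewhere. Resting is safe everywhere. Suppose $(C,y,h)$ is a trap. Inequality (2) fails at an absorbing position, so $C$ contains none.

At *King* all gains are $0$, so a guard must allow no exit and must therefore rest. But then P1's safe move of resting violates (2). So $C=\{\mathit{Prince}\}$.

If the guard at *Prince* acts with positive probability, then resting can leave $C$ and has gain $0$. If the guard always rests, then acting leaves $C$ and has gain $0$. So there is no guard. Hence $u$ is sound, and $V\ge W\ge u$ by Theorem 3.10. □ Theorem 3.13

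An initial coin toss between the games of parts 2 and 3 gives a single game with $v=1/2$, $W=3/4$ and $V=1$.

## 4 Conclusion and Open Questions

Against randomized automata, a finite stochastic game has two natural guarantees besides its ordinary value. With the lim sup payoff, any bound on the automaton's size gives P1 the larger one, $V$. With no bound he gets $W$, and with the lim inf payoff a large bound gives him little more than $W$.

Our strategies are fast in each round, but we prove no bound on how many rounds they need. Fortnow and Kimmel obtain a polynomial bound for deterministic automata in the Big Match. It would be interesting to know the right rate for general games, in terms of the size and the smallest probability of the automaton. Our algorithm for $W$ uses quantifier elimination, and we have not determined the complexity of that problem. Finally, the scores and the tests both depend on seeing P2's moves. We do not know what replaces traps when P1 sees only signals.
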